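# Some Permuting-Tie Typologies That No Small-Memory Learner Can Learn Efficiently

Claude

*Autonomous unpublished manuscript*

Boersma (2009) proves that Error-Driven Constraint Demotion with permuting ties learns any invariant Optimality-Theoretic language over $N$ constraints after at most $N(N-1)/2$ errors. This article shows that no comparable guarantee is possible if the adult grammar has permuting ties too. For every polynomial bound on the learner's memory as a function of $N$, there is an artificial typology of three-stratum hierarchies in which, with high probability over the target and the data, each of the learner's first $2^{\Omega(\sqrt N)}$ outputs is ungrammatical. The bound uses no complexity-theoretic assumption and does not restrict the learner's update rule, computing time, or grammar format. Measured in complete input-output pairs, the memory needed to avoid superpolynomially many errors is nearly determined. Room for $N^{1-\varepsilon}$ pairs can be insufficient for any fixed $\varepsilon>0$, whereas $O(N\log N)$ stored pairs always suffice for an error rate of 1%, given unlimited computation.

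*Keywords:* learnability, Optimality Theory, variation, permuting ties, memory

## 1 The Goal of Learning When Adults Vary

In Optimality Theory (OT; Prince and Smolensky 1993/2004), a total ranking of the constraints selects one output for each input. A stratified hierarchy with *permuting ties* (Anttila 1997) can select several. At every evaluation, the constraints of each stratum are put in a uniformly random order, and the resulting *total refinement* picks the output. Consider tableau (1), in which $C_1$ and $C_2$ are tied.

(1) *Two variants and an ungrammatical form*

| $i_1$ | $C_1$ | $C_2$ |
|---|---|---|
| ☞ $o_1$ | | \*\* |
| ☞ $o_2$ | \*\* | |
| $o_3$ | \* | \* |

A candidate is *grammatical* if it wins under some total refinement. Here $o_1$ and $o_2$ are grammatical, and $o_3$ is not.

Boersma (2009) uses permuting ties to repair Error-Driven Constraint Demotion (EDCD; Tesar and Smolensky 1998). His Variationist EDCD gives ties to the child, while the adult keeps a total ranking. He closes by noting this remaining difference between the two. The question addressed here is whether some better algorithm could remove the difference while keeping the two attractions of EDCD: few errors, and no record of past data.

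To cover all such algorithms, we need a broad definition of a learner. A *system* consists of finitely many inputs, a finite candidate set for each, and $N$ constraints. No two candidates for an input may have the same violation pattern. The learner knows the system but not the adult's hierarchy, and goes through trials as in (2).

(2) *A trial for a learner with $B$ bits of memory*

1. The learner is in one of at most $2^B$ states. Her initial state does not depend on the adult's hierarchy.
2. An input is drawn uniformly, independently of earlier trials.
3. The learner chooses her own output on the basis of her state and the input.
4. The adult produces an output, using a fresh random total refinement.
5. The learner chooses her next state on the basis of everything she has seen or computed in this trial.

Steps 3 and 5 may use random choices, the trial number, and unlimited time and working space. Only what is carried from one trial to the next is limited. The state need not be a ranking, or even a grammar.

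The learner makes an *error* if her output is ungrammatical for the adult. For an invariant adult, this is the usual notion. For a varying adult, it is lenient: a learner who always says $o_1$ in (1) makes no errors, although she has missed a variant. The goal considered here is merely to make few errors. Logarithms are binary, except for $\ln$.

## 2 Two Learners That Succeed

The goal can be met if the adult does not vary. When the adult has a total ranking, Variationist EDCD, starting from a single stratum, makes at most $N(N-1)/2$ errors (Boersma 2009, section 7). Its state is one of at most $N^N$ stratified hierarchies, so $N\log N$ bits suffice. Neither bound depends on the length of the inputs, the number of candidates, or the content of the constraints.

The goal can also be met if the learner stores data. The following is the standard argument for Bayesian mixtures (see Cesa-Bianchi and Lugosi 2006, chapter 9).

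(3) PROPOSITION. *In any system, there is a learner who stores only her first $t$ input-output pairs and who, for any adult stratified hierarchy, errs with probability at most $(N\ln N)/t$ in each later trial.*

*Proof.* Put a uniform prior on the stratified hierarchies. For the input of trial $u$, let $\mu_u$ be the adult's output distribution, and let $\nu_u$ be the posterior predictive distribution given the first $u-1$ data. Let $o_u$ be the adult's output.

The product $\prod_{u\le t}\nu_u(o_u)$ is the average likelihood of the data over all hierarchies, so it is at least $N^{-N}\prod_{u\le t}\mu_u(o_u)$. Hence
$$\sum_{u\le t}\mathbb E\ln\frac{\mu_u(o_u)}{\nu_u(o_u)}\le N\ln N.$$
Let $\eta_u$ be the probability that $\nu_u$ gives to ungrammatical forms. By Jensen's inequality, the $u$th term is at least $\mathbb E[-\ln(1-\eta_u)]\ge\mathbb E\eta_u$.

In each later trial, let the learner pick $u$ uniformly from $1,\dots,t$ and draw her output from the predictive distribution based on the first $u-1$ data. Her error probability is $t^{-1}\sum_u\mathbb E\eta_u\le (N\ln N)/t$. ∎

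A modest amount of data therefore always contains the information that the learner needs.

## 3 The Problem: Typologies on Which Small Memories Fail

The advantages of these two learners cannot be combined.

(4) THEOREM. *In each of the cases below, for all sufficiently large $N$, there are a system with $N$ constraints and at most two marks per cell, and a set of three-stratum hierarchies, with the following property. If the adult's hierarchy is drawn uniformly from the set, then every learner with $B$ bits of memory errs in all of her first $T$ trials, with probability at least $1-1/T$.*

*a. $B=N^a$ and $T=\lfloor 2^{c\sqrt N}\rfloor$, where $a$ is any fixed positive integer and $c>0$ depends only on $a$. The inputs and candidates have length polynomial in $N$.*

*b. $B=N^{(\log N)/20}$ and $T=\lfloor 2^{N^{1/3}}\rfloor$.*

In particular, for each learner there is a fixed adult hierarchy on which she fails with this probability. This section constructs the systems, and sections 4 and 5 prove the theorem.

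The adult's hierarchy will encode a bit string $s$, and each input will pose a list of yes-no questions about $s$. A grammatical output must either point to many questions whose answer is yes, or else spell out $s$ in a suffix. The adult almost always does the former. The ties ensure that such an output reveals nothing beyond the answers to the questions, and a small memory cannot accumulate those answers.

The construction has the parameters in (5).

(5) *Parameters*

1. Integers $d\ge2$ and $h\ge1$, and $R=2^{d+2}h$. Thus $R\ge16h$.
2. A multiple $n$ of 48 with $n\ge48R$.
3. The field $\mathbb F$ with $q$ elements, where $q$ is the least power of two that is at least $d+2$. Thus $q\le2d+2$.
4. A set $P$ of $d+1$ nonzero elements of $\mathbb F$.

A *question* is a multilinear polynomial of degree at most $d$ in $2n$ variables, with coefficients in the two-element field $\{0,1\}\subset\mathbb F$. A uniformly random question has independent uniform coefficients, including the constant term.

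(6) *Inputs and candidates*

1. An input is a list $F=(f_1,\dots,f_R)$ of questions. For $s\in\{0,1\}^{2n}$, write $F(s)=(f_1(s),\dots,f_R(s))$.
2. A *syllable* is a pair $(p,y)$, with a *class* $p\in P\cup\{0\}$ and a *string* $y\in\mathbb F^{2n}$. A *stem* is a sequence of $R$ syllables.
3. A stem with at least $h$ syllables of class 0 is a candidate by itself. Every other stem requires a *suffix*, and yields one candidate for each suffix $x\in\{0,1\}^{2n}$.

The answer to a question will be divided among the classes in $P$. The device is Shamir's (1979) secret sharing, as applied to polynomial evaluation by Beaver and Feigenbaum (1990). By Lagrange interpolation, there are constants $\lambda_p\in\mathbb F$ such that $g(0)=\sum_{p\in P}\lambda_p\,g(1/p)$ for every one-variable polynomial $g$ over $\mathbb F$ of degree at most $d$. Choose an additive map $\tau:\mathbb F\to\{0,1\}$ with $\tau(1)=1$. For a question $f$ and a class $p\in P$, define
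$$\varphi_f(p,y)=\tau\big(\lambda_p f(y/p)\big).$$
Interpolating $g(z)=f(s+zr)$ and applying $\tau$ gives (7), for all $s\in\{0,1\}^{2n}$ and $r\in\mathbb F^{2n}$.

(7) $\displaystyle\sum_{p\in P}\varphi_f(p,\;r+ps)=f(s)\pmod 2$

The constraints are listed in (8). There $1\le j\le R$, $1\le i\le2n$, and $b\in\{0,1\}$, and $(p,y)$ denotes the candidate's $j$th syllable.

(8) *Constraints*

1. $\mathrm{Suffix}(i,b)$ assigns one mark if the candidate has a suffix $x$ with $x_i\ne b$.
2. For each $e\in\mathbb F$, $\mathrm{Pad}(j,i,b,e)$ assigns one mark unless $y_i=e+pb$.
3. For each $w\in\{0,1\}^P$ with an odd number of ones, $\mathrm{Check}(j,w)$ assigns one mark if $p=0$. If $p\ne0$, it assigns two marks when $\varphi_{f_j}(p,y)=w_p$, and none otherwise.

The Pad marks determine every $y_i$ and $y_i-p$, and hence the stem. The Suffix marks determine the suffix, if there is one. Distinct candidates therefore have distinct violation patterns.

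The number of constraints is
$$4n+4nRq+2^dR\le13dnR.$$
Any larger $N$ can be reached by adding constraints that assign no marks.

There is one adult hierarchy $H_s$ for each $s\in\{0,1\}^{2n}$.

(9) *The hierarchy $H_s$*

$$\{\text{all }\mathrm{Suffix}(i,s_i),\ \text{all }\mathrm{Pad}(j,i,s_i,e)\}\ \gg\ \{\text{all }\mathrm{Check}(j,w)\}\ \gg\ \{\text{the rest}\}$$

If the adult settled on any one total refinement of (9), Variationist EDCD would make at most $N(N-1)/2$ errors. The difficulty arises only when the ties are permuted afresh for each utterance.

## 4 The Cause of the Failure

For $\mathbf b\in\{0,1\}^R$, let $Q_{\mathbf b}$ be the following distribution on stems. The syllables are independent. Syllable $j$ has class 0 with probability $2^{-d}b_j$, and otherwise has a uniformly random class in $P$. Its string is uniform and independent of its class.

(10) LEMMA. *Under $H_s$, the stem of the output for input $F$ has distribution $Q_{F(s)}$. If the output has a suffix, that suffix is $s$.*

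*Proof.* Consider the first stratum. For each $j$ and $i$, the $q$ constraints $\mathrm{Pad}(j,i,s_i,e)$ form a group, and every candidate satisfies exactly one member of the group. Let $r_{j,i}$ be the index $e$ of the group's highest-ranked member in the adult's refinement. The vectors $r_j=(r_{j,i})_i$ are independent and uniform in $\mathbb F^{2n}$.

Let $E$ be the set of candidates that satisfy the highest member of every group and all the constraints $\mathrm{Suffix}(i,s_i)$. These are the candidates whose $j$th syllable is $(p_j,r_j+p_js)$ for each $j$, and whose suffix, if any, is $s$. There is exactly one of them for every choice of classes $(p_1,\dots,p_R)$.

Go down the stratum. At a Suffix constraint, or at the highest member of a group, the members of $E$ have no marks, so exactly the violators are eliminated. At any later member of a group, every surviving candidate has one mark, so nothing happens. The survivors of the first stratum are therefore exactly $E$.

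In the second stratum, each constraint inspects one syllable. Since $E$ is a product of $R$ sets of classes, the competition runs separately for each $j$. The orders that decide these competitions are independent of one another and of the vectors $r_j$.

Fix all these vectors, and fix $j$. Define
$$\Delta(w)=\{p\in P: w_p\ne\varphi_{f_j}(p,r_j+ps)\}.$$
The constraint $\mathrm{Check}(j,w)$ gives no marks to the classes in $\Delta(w)$, one mark to class 0, and two marks to the others. By (7), the map $w\mapsto\Delta(w)$ is a bijection onto the subsets of $P$ of even size if $f_j(s)=1$, and onto those of odd size if $f_j(s)=0$. Up to the order of its columns, the tableau for the classes thus depends only on $f_j(s)$.

If the highest of these $2^d$ constraints has $\Delta(w)=\emptyset$, class 0 wins at once. This has probability $2^{-d}f_j(s)$.

Otherwise class 0 is eliminated at once. In that case just one class of $P$ survives the stratum. Indeed, given two classes $p,p'\in P$, there is a third class $p''\in P$. One of the sets $\{p\}$ and $\{p,p''\}$ has the required parity, and its constraint distinguishes $p$ from $p'$. Since the set of columns is invariant under permutations of $P$, the survivor is uniform in $P$.

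The winning classes therefore have the stated joint distribution, whatever the vectors $r_j$ are. Given the classes, the strings $r_j+p_js$ are consequently independent and uniform. Only one candidate remains, so the third stratum has no effect. ∎

The two possible tableaux for $d=2$ are shown in (11), with each column labeled by its set $\Delta(w)$.

(11) a. *The second stratum when $f_j(s)=1$*

| Class | $\emptyset$ | $\{p_1,p_2\}$ | $\{p_1,p_3\}$ | $\{p_2,p_3\}$ |
|---|---|---|---|---|
| ☞ 0 | \* | \* | \* | \* |
| ☞ $p_1$ | \*\* | | | \*\* |
| ☞ $p_2$ | \*\* | | \*\* | |
| ☞ $p_3$ | \*\* | \*\* | | |

b. *The second stratum when $f_j(s)=0$*

| Class | $\{p_1\}$ | $\{p_2\}$ | $\{p_3\}$ | $P$ |
|---|---|---|---|---|
| 0 | \* | \* | \* | \* |
| ☞ $p_1$ | | \*\* | \*\* | |
| ☞ $p_2$ | \*\* | | \*\* | |
| ☞ $p_3$ | \*\* | \*\* | | |

Every row contains four marks, so pooling the marks would not distinguish (11a) from (11b). The contrast depends on the permuting interpretation of the tie.

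Lemma (10) leaves the learner no safe output. A suffixed form is grammatical only if its suffix is $s$. An unsuffixed form has at least $h$ syllables of class 0, and it is grammatical only if $f_j(s)=1$ at all their positions $j$.

## 5 The Proof of the Lower Bound

From now on, $s$ is uniformly random. We may assume that the learner is deterministic. Fixing all her random choices leaves a learner of the kind in (2), and the bounds can afterward be averaged over those choices. The *distance* between two distributions is half the sum of the absolute differences between their probabilities.

Define the *censored run* to be the run in which every suffix that the adult produces is replaced by zeros before the learner sees it. Grammaticality is still judged by $H_s$. The first step shows that a learner who cannot guess $s$ cannot produce a grammatical form. Its central calculation is that of the leftover hash lemma (Impagliazzo, Levin, and Luby 1989).

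(12) LEMMA. *Let $T$ be a positive integer with $T\le2^{h/8-1}$. Suppose that, for each $t<T$, no function of the learner's state after $t$ censored trials equals $s$ with probability greater than $2^{-2R}$. Then in the real run she errs in all of the first $T$ trials, with probability at least $1-1/T$.*

*Proof.* For each $s$, the vector $F(s)$ is uniform. By (10), the number of class-0 syllables in an adult output is therefore binomial with mean $R2^{-d-1}=2h$. By the Chernoff bound, it is below $h$ with probability at most $e^{-h/4}$. The real and censored runs thus coincide for $T$ trials, except with probability at most $Te^{-h/4}$.

Now consider one of these trials in the censored run, and condition on the state $\sigma$ at its start. Let $\pi$ be the conditional distribution of $s$, and let $g_\sigma=\max_s\pi(s)$. The hypothesis says that $\mathbb E g_\sigma\le2^{-2R}$. The new input $F$ is independent of $s$ and $\sigma$.

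For fixed $F$, let $\pi_F$ be the distribution of $F(s)$ under $\pi$. Distinct strings $s,s'$ satisfy $F(s)=F(s')$ with probability $2^{-R}$ over $F$. Hence
$$\mathbb E_F\sum_{\mathbf b}\big(\pi_F(\mathbf b)-2^{-R}\big)^2=\mathbb E_F\sum_{\mathbf b}\pi_F(\mathbf b)^2-2^{-R}\le\sum_s\pi(s)^2\le g_\sigma.$$
By Cauchy–Schwarz, the expected distance of $\pi_F$ from the uniform distribution is at most $\frac12\sqrt{2^Rg_\sigma}$.

The learner's output is determined by $\sigma$ and $F$. If it has a suffix, it is grammatical with probability at most $g_\sigma$. If it has none, it is grammatical only if $F(s)$ has ones in $h$ specified positions, an event of probability $2^{-h}$ under the uniform distribution. Averaging over $F$ and $\sigma$, and using the concavity of the square root, bounds her probability of success by
$$2^{-2R}+2^{-h}+\tfrac12\,2^{-R/2}\le2^{1-h}.$$

The probability of any success in the first $T$ real trials is therefore at most
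$$T\big(e^{-h/4}+2^{1-h}\big)\le3T\,2^{-h/4}\le1/T.\qquad∎$$

The second step concerns random questions. It adapts the moment method that Ben-Eliezer, Hod, and Lovett (2012) use for random polynomials. Put
$$D=\binom{n/4}{d-1}.$$

(13) LEMMA. *Let $\xi_s\in[-1,1]$ be arbitrary coefficients, and put $Z(f)=\mathbb E_s\,\xi_s(-1)^{f(s)}$. Let $f$ be a uniformly random question, and let $A$ be any event of probability $\mu$ on the same probability space. Then*
$$\big|\mathbb E[1_AZ(f)]\big|\le\mu^{1-1/(2D)}\,2^{3/2-n/12}.$$

*Proof.* By Hölder's inequality, it suffices to prove $(\mathbb E Z^{2D})^{1/(2D)}\le2^{3/2-n/12}$.

Expand the power using independent uniform strings $s^1,\dots,s^{2D}$. The average of $(-1)^{\sum_l f(s^l)}$ over $f$ is 1 if every multilinear monomial of degree at most $d$ sums to zero modulo 2 over these strings, and is 0 otherwise. So $\mathbb E Z^{2D}$ is at most the probability that all these sums vanish.

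Split $s^l$ into halves $x^l,z^l\in\{0,1\}^n$. Let $m(x)$ be the binary vector of the values at $x$ of all multilinear monomials of degree $d-1$. If all the sums vanish, then in particular
$$\sum_l z^l_i\,m(x^l)=0\pmod 2\qquad\text{for }i=1,\dots,n.$$
Given first halves for which the vectors $m(x^l)$ have rank at least $D$, these $n$ conditions are independent, and each has probability at most $2^{-D}$. Together they have probability at most $2^{-nD}$.

It remains to bound the probability of a smaller rank. The Sauer–Shelah lemma (Sauer 1972) states that a set $X\subseteq\{0,1\}^n$ with more than $\sum_{i<n/4}\binom ni$ members takes all possible patterns on some $n/4$ coordinates. The $D$ monomials of degree $d-1$ in those coordinates are then linearly independent as functions on $X$, so $m(X)$ has rank at least $D$. A subspace of dimension less than $D$ therefore contains $m(x)$ for at most a fraction
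$$2^{-n}\sum_{i<n/4}\binom ni\le e^{-n/8}\le2^{-n/6}$$
of all $x$. The first inequality is Hoeffding's.

Call an index $l$ *idle* if the span of $m(x^1),\dots,m(x^{l-1})$ has dimension less than $D$ and contains $m(x^l)$. Given the earlier vectors, this has probability at most $2^{-n/6}$. If the final rank is less than $D$, at least $D$ indices are idle. A union bound over sets of $D$ indices shows that this has probability at most $2^{2D-nD/6}$.

Thus $\mathbb E Z^{2D}\le2^{-nD}+2^{2D-nD/6}\le2^{2D+1-nD/6}$. Taking the $2D$th root gives the required bound. ∎

The third step shows that the learner's state hardly depends on $s$. It compares her data with data in which the answers are coin flips. Treating a small memory as a communication bottleneck is a familiar approach (see Steinhardt, Valiant, and Wager 2016).

(14) LEMMA. *If $B\le D$, no function of the learner's state after $t$ censored trials equals $s$ with probability greater than $(t+1)2^{1-3R}$.*

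*Proof.* Fix a trial and the state at its start. For $\mathbf b\in\{0,1\}^R$, let $G(F,\mathbf b)$ be the next state when the learner receives the input $F$ and a censored form whose stem is drawn from $Q_{\mathbf b}$. By (10), the next state in the censored run is distributed as $G(F,F(s))$.

Let $U$ be uniform in $\{0,1\}^R$ and independent of everything else. We first show that the distance between the distributions of $G(F,F(s))$ and $G(F,U)$, averaged over $s$, is at most
$$\delta=2^{1-3R}.$$
The stem can be drawn as a function of $\mathbf b$ and an independent random seed. By convexity, it suffices to prove the bound for each fixed seed. So we may take $G$ to be an ordinary function with at most $2^D$ values.

Let $A_{\mathbf b,\gamma}=\{F:G(F,\mathbf b)=\gamma\}$. The identity
$$1[F(s)=\mathbf b]=2^{-R}\sum_{v\in\{0,1\}^R}(-1)^{v\cdot(F(s)+\mathbf b)}$$
gives, for each $s$,
$$\Pr[G(F,F(s))=\gamma]-\Pr[G(F,U)=\gamma]
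=2^{-R}\sum_{\mathbf b}\sum_{v\ne0}(-1)^{v\cdot\mathbf b}\,\mathbb E_F\big[1_{A_{\mathbf b,\gamma}}(-1)^{v\cdot F(s)}\big].$$

For $v\ne0$, the polynomial $\sum_jv_jf_j$ is a uniformly random question. Apply (13) to it, choosing $\xi_s$ to be the sign of the last expectation. This yields
$$\mathbb E_s\Big|\mathbb E_F\big[1_{A_{\mathbf b,\gamma}}(-1)^{v\cdot F(s)}\big]\Big|\le\Pr(A_{\mathbf b,\gamma})^{1-1/(2D)}\,2^{3/2-n/12}.$$
For fixed $\mathbf b$, the sets $A_{\mathbf b,\gamma}$ partition the inputs into at most $2^D$ parts. By concavity,
$$\sum_\gamma\Pr(A_{\mathbf b,\gamma})^{1-1/(2D)}\le(2^D)^{1/(2D)}=\sqrt2.$$
Summing over $\gamma$ and $v$, averaging over $\mathbf b$, and halving bounds the average distance by $2^{1+R-n/12}$. Since $n\ge48R$, this is at most $\delta$.

Now define the *blank run* by using a fresh $U$ in place of $F(s)$ in every trial. Its state distribution $\beta_t$ after $t$ trials does not depend on $s$. Let $\alpha_{t,s}$ be the state distribution in the censored run, given $s$. Let $K$ and $K_s$ be the transition matrices of the blank and censored runs for the next trial. Writing $\|\cdot\|$ for distance, we have
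$$\|\alpha_{t,s}K_s-\beta_tK\|\le\|\alpha_{t,s}-\beta_t\|+\sum_\sigma\beta_t(\sigma)\,\|K_s(\sigma,\cdot)-K(\sigma,\cdot)\|.$$
Because $\beta_t$ does not depend on $s$, the last sum has average at most $\delta$. By induction, $\mathbb E_s\|\alpha_{t,s}-\beta_t\|\le t\delta$.

Any guess at $s$ succeeds with probability at most $2^{-2n}\le\delta$ in the blank run. In the censored run, it therefore succeeds with probability at most $(t+1)\delta$. ∎

*Proof of (4).* Suppose that $B\le D$ and $T\le2^{h/8-1}$. For $t<T$, the bound in (14) is at most $2T\,2^{-3R}\le2^{-2R}$, so (12) applies.

It remains to choose the parameters. Take $n=48R$, so that (8) contains at most $624dR^2$ constraints. Given $d$, let $h$ be the largest integer for which $624dR^2\le N$.

For (4a), take $d=2a+2$. Then $h$, $R$, and $n$ are all $\Theta(\sqrt N)$, and $D=\Theta(N^{a+1/2})$. Both conditions hold for small enough $c$ and large $N$. As $d$ is fixed, the inputs and candidates have polynomial length.

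For (4b), take $d=\lfloor(\log N)/8\rfloor$. Then $R=N^{1/2-o(1)}$ and $h=N^{3/8-o(1)}$, and
$$D\ge\Big(\frac{12R}{d-1}\Big)^{d-1}=N^{(1/16-o(1))\log N}.$$
Again both conditions hold for large $N$. ∎

## 6 How Much Must the Learner Remember?

In the systems just used, a single input is too long to fit in the learner's memory. That is no obstacle to Variationist EDCD when the adult is invariant. Still, one might hope that room for a few complete data would be enough when the adult varies. It is not.

Let $\Lambda$ be the number of bits needed to record one datum, that is, the logarithm of the number of input-candidate pairs in the system, rounded up. Proposition (3) achieves an error rate of 1% with $O(\Lambda N\log N)$ bits. This is nearly optimal in the worst case.

(15) THEOREM. *For every fixed $0<\varepsilon<1$, the statement of (4) also holds with $B=N^{1-\varepsilon}\Lambda$ and $T=\lfloor2^{N^{\varepsilon/4}}\rfloor$, where $\Lambda$ is the datum length of the system constructed.*

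The proof replaces (14) with the following published result. A *branching program* is an algorithm that reads its samples once, in order, with arbitrary time-dependent state transitions.

(16) THEOREM (Garg, Raz, and Tal 2018). *There is a constant $\kappa>0$ such that the following holds for all sufficiently large integers $\rho$ and all integers $k,\ell\ge\rho$. Let $M$ be a finite matrix with entries $\pm1$. Suppose that every submatrix with at least a fraction $2^{-k}$ of the rows and at least a fraction $2^{-\ell}$ of the columns has mean at most $2^{-\rho}$ in absolute value. A column $s$ is chosen uniformly, and a branching program receives pairs $(f,M(f,s))$ for independent uniform rows $f$. If it uses at most $\kappa k\ell$ bits of memory and at most $2^{\kappa\rho}$ samples, it identifies $s$ with probability at most $2^{-\kappa\rho}$.*

*Proof of (15).* Take $d=2$ and $h=\lceil N^{\varepsilon/3}\rceil$. Let $n$ be the largest multiple of 48 with $26nR\le N$. Then $n=\Theta(N^{1-\varepsilon/3})$ and $R=o(n)$. For large $N$, the requirements in (5) hold, and $T\le2^{h/8-1}$. Since $\Lambda=O(Rn^2)$, we have
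$$B=O(N^{1-2\varepsilon/3}n^2)=o(n^3).$$

Let $M(f,s)=(-1)^{f(s)}$, with one row for each question. Put $k=n^2/96$ and $\ell=\rho=n/48$. Consider a submatrix containing fractions $\mu\ge2^{-k}$ of the rows and $\nu\ge2^{-\ell}$ of the columns. Apply (13) with $A$ the set of rows and $\xi$ the indicator of the set of columns. As $D=n/4$, the absolute mean of the submatrix is at most
$$\mu^{-1/(2D)}\nu^{-1}2^{3/2-n/12}\le2^{3/2-n/24}\le2^{-\rho}$$
for large $n$. So (16) applies.

A branching program can simulate a censored trial as follows. It collects $R$ samples, which make up $F$ and $F(s)$. It then draws a stem from $Q_{F(s)}$, attaches a zero suffix if necessary, and updates the learner's state. After $t<T$ trials, it applies any given guessing function to that state. Its random choices can be fixed without reducing its probability of success.

This program uses $B+O(Rn^2)=o(n^3)$ bits and at most $RT=2^{o(n)}$ samples. By (16), its guess is correct with probability at most $2^{-\kappa n/48}$, which is less than $2^{-2R}$ for large $N$. Lemma (12) completes the proof. ∎

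## 7 Implications for Work on Learning Variation

Failures of particular algorithms are well documented. Tesar and Smolensky (1998) note that EDCD cannot handle the variation generated by pooling ties. The Gradual Learning Algorithm (GLA) learns many variable patterns (Boersma and Hayes 2001), but can fail even on invariant data (Pater 2008). Magri's (2012) calibrated rule repairs that defect, but fails on some variable test cases (Magri and Storme 2020). Such results leave room for a better update rule, whereas (4) applies to all rules within the memory bound. Eisner's (2000) hardness results are also independent of the algorithm, but they concern computing time, which is unlimited here.

Outside OT, the closest work is Raz's (2016) memory lower bound for learning parities and its extension to polynomials (Beame, Oveis Gharan, and Yang 2018; Garg, Raz, and Tal 2018). The difficulty of learning from polynomial equations with little memory is due to those authors. What is new here is the construction in (6)–(9). It makes fully structured OT outputs reveal no more than such equations, except with very small probability. At the same time, it makes knowledge of their solution necessary for producing even one grammatical variant.

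Theorem (4) covers the familiar error-driven learners. In $T$ trials, Variationist EDCD and the Minimal GLA (Boersma 1998) can reach only $T+1$ strata from a single one. With fixed plasticity, each ranking value of the GLA can take only $2T+1$ values. These learners therefore need $O(N\log T)$ bits, which is less than $N^2$ for large $N$. The theorem equally covers learners that keep polynomially many weights or probabilities, each to polynomially many digits. It also covers learners that store violation comparisons for winner-loser pairs, as in Tesar 1997, as long as they keep only polynomially many.

Correction by the adult would not help. A learner who is told whether each of her outputs was grammatical behaves, up to her first success, exactly like a learner who is always told that it was not. The latter is a learner of the kind in (2).

Nor would it help to give the adult a Stochastic OT grammar. Assign equal ranking values within each stratum of (9), and place the three values far apart. An evaluation then uses a total refinement of (9), except with an arbitrarily small probability $\eta$, and by symmetry all refinements are equally likely. With probability at least $1-1/T-T\eta$, each of the learner's first $T$ outputs is thus a form to which the adult gives probability at most $\eta$.

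These are worst-case results. The constraints are artificial, the candidate sets are exponentially large, and the constants make the bounds uninformative for small $N$. They do not exclude eventual convergence, or efficient learning with a restricted set of phonological constraints. They do exclude a guarantee as general as the one for Variationist EDCD, which holds for every system and depends on $N$ alone.

## 8 Conclusion

When permuting ties occur only in the learner's grammar, $N\log N$ bits of memory and $N(N-1)/2$ errors suffice in every system. When they may occur in the adult's grammar too, no learner has both memory and errors bounded by polynomials in $N$ across all systems. This remains so if the adult has only three strata and the learner is asked only to produce some grammatical form. An efficient theory of learning from such adults must therefore restrict the systems it covers, or else allow a memory that in the worst case holds nearly as many complete data as there are constraints. Which linguistically motivated restrictions would suffice remains open.
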